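# Many SLEs with Unequal Growth Rates and the Limits of Dyson's Circular Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cardy proposed to generate $N$ critical curves in the disc by a Loewner evolution driven by Dyson's Brownian motion with $\beta=4/\kappa$, and noted that growing the curves at equal rates is an unexplained choice. We determine the fluctuations of such curves as $N\to\infty$. We allow $\kappa\le4$, any drift with $1\le\beta<16/\kappa$, and arbitrary constant rates bounded above and below. The starting points must be nearly uniform with respect to the rates. The centred, rate-weighted height function is asymptotically an explicit Gaussian field, which in general is not a free field. Far from the boundary, the Fourier modes of the points where the curves cross a circle, averaged over a thin ring, have the variances of a circular ensemble with parameter
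$$\beta_{\rm eff}=\frac{\beta}{\sigma}\,\frac{\beta\kappa+4}{\beta\kappa+16},$$
where $\sigma\ge1$ is the mean cube of the normalised rates. This is always less than $\beta$, and for Cardy's process it is at most $8/(5\kappa)$. For periodic rates the limiting field is conformally invariant only if $\beta=8/\kappa$.

## Introduction

Schramm's SLE$_\kappa$ [1] describes one critical curve by one Brownian motion. Cardy [2] grew $N$ radial SLEs simultaneously and found that their driving points perform Dyson's Brownian motion [3] with $\beta=4/\kappa$. He inferred that the end points of $N$ critical curves follow the circular ensemble with this parameter. He also conjectured that Dyson's dynamics is the transfer matrix which carries the crossing points from one circle to the next, and remarked that it is unclear why equal growth rates should be preferred. An erratum, based on [4], changed the parameter of the dynamics to $8/\kappa$. The corrected process is now known as $N$-radial SLE [5].

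We ask how well a circular ensemble can describe the curves themselves when both the drift and the rates are left free. Fix $0<\kappa\le4$ and $\kappa/4\le\alpha<4$, and put $\beta=4\alpha/\kappa$. Let $a_1,\dots,a_N\in[1/A,A]$ have sum $N$, with $A$ fixed. Consider
$$\dot G_t=-G_t\sum_ja_j\frac{G_t+e^{i\theta_j}}{G_t-e^{i\theta_j}},\qquad d\theta_j=\alpha\sum_{k\ne j}a_k\cot\frac{\theta_j-\theta_k}{2}\,dt+\sqrt{\kappa a_j}\,dB_j .\tag{1}$$
The case $\alpha=1$ is Cardy's construction with the $j$th SLE run at rate $a_j$. The case $\alpha=2$ with equal rates is the corrected process. In all cases (1) generates disjoint simple curves $\gamma_j$.

Write points of the disc as $e^{i\theta-\ell}$, with $\theta$ lifted to $\mathbb R$, and extend the rates periodically. Let $c_0=0$ and $c_j=c_{j-1}+a_j$. Let $I_j$ be the arc from $2\pi c_{j-1}/N$ to $2\pi c_j/N$, with midpoint $\bar\theta_j$. We assume that the starting points are independent of the noise and that
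$$N^{1-\eta}\max_j|\theta_j(0)-\bar\theta_j|\to0\quad\text{in probability, for every }\eta>0.\tag{2}$$
For equal rates this allows equally spaced points and every circular ensemble [6].

Put $H=c_j$ between $\gamma_j$ and $\gamma_{j+1}$, and define the height fluctuation
$$h(\theta,\ell)=N\theta/2\pi-H .$$
Define $h^{\rm D}$ in the same way, with the curves replaced by the graphs $\ell\mapsto\theta_j(\ell/N)$ of the driving points.

Realise the Brownian motions through a white noise $\xi$ on the cylinder, by $\sqrt{2\pi a_j}\,B_j(t)=\xi(I_j\times[0,Nt])$. Let $a(\theta)=a_j$ on $I_j$, and let $|\partial|$ multiply the $k$th Fourier mode in $\theta$ by $|k|$. Define two fields by $X(\cdot,0)=h(\cdot,0)$ and
$$\partial_\ell X=-\alpha|\partial|X+\sqrt{\kappa/2\pi}\;a(\theta)\,\xi,\qquad Y(\ell)=X(\ell)+\int_0^\ell|\partial|\,e^{-(\ell-s)|\partial|}X(s)\,ds .\tag{3}$$
Given the starting points, these fields are Gaussian.

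Our test functions $\varphi$ may depend on $N$. They are $C^1$ and are supported in a ring of width $w\ge N^{-1+\delta}$ inside $0\le\ell\le T$. They satisfy $|\varphi|\le C/w$ and $|\nabla\varphi|\le C/w^2$. Here $\delta\in(0,1]$, $T$ and $C$ are fixed. Thus the ring may be almost as thin as the spacing between the curves. Our main result is the following.

**Theorem.** *Under these assumptions there are deterministic numbers $b_N$ and $b^{\rm D}_N$, which vanish for equal rates, such that*
$$\langle h-Y,\varphi\rangle-b_N\to0,\qquad\langle h^{\rm D}-X,\varphi\rangle-b_N^{\rm D}\to0$$
*in probability as $N\to\infty$. The curves tend to the origin almost surely. For every $\eta>0$, with probability tending to one, the part of every $\gamma_j$ in $\ell\le T$ lies within an angle $N^{-1+\eta}$ of $\bar\theta_j$.*

To compare with random matrices, recall that in the circular ensemble $\sum_je^{ik\theta_j}$ is asymptotically Gaussian with mean square $2k/\beta$ [7]. The corresponding statistic of the crossing points is
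$$p_k(\ell)=ik\int_0^{2\pi}h\,e^{ik\theta}d\theta,\qquad k\ge1 .$$
It counts each crossing with its sign and its rate. We average it over a ring about a fixed $\ell>0$, of width $w\to0$ with $w\ge N^{-1+\delta}$. Put $\sigma=N^{-1}\sum_ja_j^3$. Then $\sigma\ge1$, with equality only for equal rates.

**Corollary.** *(i) Let the starting points be deterministic and satisfy (2). Up to a deterministic centring and an error tending to zero in probability, $p_k(\ell)$ is a centred complex Gaussian variable. Its mean square increases to $2k/\beta_{\rm eff}$ as $\ell\to\infty$, where*
$$\beta_{\rm eff}=\frac\beta\sigma\,\frac{\alpha+1}{\alpha+4}.\tag{4}$$
*The same holds for the driving points, with $\beta/\sigma$ in place of $\beta_{\rm eff}$.*

*(ii) Let the rates repeat a fixed pattern, and let $\theta_j(0)=\bar\theta_j$. Then the centred field $h$ converges in finite-dimensional distributions. The limit is invariant under conformal automorphisms of the disc if and only if $\beta=8/\kappa$.*

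Equation (4) is a lower bound on the fluctuations which no choice of rates can beat. For Cardy's process, the crossing points deep in the disc have at least $5/2$ times the variance of his ensemble. Even the driving points have the variance of that ensemble only when $\sigma=1$.

Earlier work on many curves treats the hydrodynamic limit of the Loewner map and its hull [8, 9, 10], in part with unequal rates, and the speed of convergence outside the hull [11]. These results do not resolve the curves inside the hull. For equal rates, the Gaussian fluctuations of the driving points are classical [12]. For $N$-radial SLE, convergence of the curves to the origin is known [13, 14], and the coupling with the free field [15] makes a free-field limit natural. In the chordal setting that coupling exists only for $\beta=8/\kappa$ [16]. Our main concern is with the other drifts and with unequal rates, so we use no such coupling.

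The difficulty is that $h$ is of order one, so that errors of a single spacing between curves matter. We control them with a supermartingale which prevents a point near the boundary from passing over a driving point. We then show that the remaining local errors average out. We borrow the method of characteristics from [17], and the comparison of two systems driven by the same noise from [18, 19]. The supermartingale is a many-particle relative of the angle martingales of [20].

## Multiple SLEs

*The curves.* Let $E=-\sum_{j<k}a_ja_k\log|\sin((\theta_j-\theta_k)/2)|$. By the addition formula for the cotangent, the drift of $E$ under (1) is
$$\Big(\frac\kappa8-\frac\alpha2\Big)\sum_{j\ne k}\frac{a_j^2a_k}{\sin^2((\theta_j-\theta_k)/2)}+\text{const}.$$
This is bounded above because $\beta\ge1$, so the driving points never collide.

We use the following standard fact [5, 21, 22]. While the driving points stay apart, the chain is, over short times and after a time change, absolutely continuous with respect to $N$ independent SLE$_\kappa$ curves. For $\kappa\le4$ these are simple and do not return to the boundary [20]. Hence (1) generates disjoint simple curves.

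*Microscopic coordinates.* Put $z=N(\theta+i\ell)/2\pi$, $x_j=N\theta_j/2\pi$ and $\bar x_j=N\bar\theta_j/2\pi$. Multiply time by $(N/2\pi)^2$, and extend by $x_{j+N}=x_j+N$ and $B_{j+N}=B_j$. Then (1) becomes
$$\dot Z=2m_t(Z),\qquad dx_j=2\alpha\sum_{k\ne j}\frac{a_k\,dt}{x_j-x_k}+\sqrt{\kappa a_j}\,dB_j,\qquad m_t(z)=\sum_{j\in\mathbb Z}\frac{a_j}{z-x_j}.$$
All sums over $\mathbb Z$ are principal values. We call $Z_t$ a *trajectory* and $y={\rm Im}\,Z$ its *height*. It satisfies
$$\dot y=-2yS,\qquad S=\sum_j\frac{a_j}{|Z-x_j|^2}.$$
Let $f_t$ be the inverse of the map $Z_0\mapsto Z_t$.

Let $n_t(x)=c_j$ for $x_j<x<x_{j+1}$, with the mean of the two values at a jump. Put $u_t(x)=x-n_t(x)$, so that $u_t(x)=h^{\rm D}(x+2\pi it)$. Let $U_t$ be the periodic analytic function in the upper half plane whose real part has boundary values $u_t$, and which is real at $i\infty$. Then $U'=1+m/(i\pi)$, and Itô's formula gives
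$$dU(z)=\frac i\pi\Big[\sum_j\frac{a_j\sqrt{\kappa a_j}\,dB_j}{z-x_j}+\alpha(m^2+\pi^2)\,dt+\Big(\frac\kappa2-\alpha\Big)\sum_j\frac{a_j^2\,dt}{(z-x_j)^2}\Big].\tag{5}$$
Here we used the identity
$$2\sum_{j}\frac{a_j}{z-x_j}\sum_{k\ne j}\frac{a_k}{x_j-x_k}=m^2+\pi^2-\sum_j\frac{a_j^2}{(z-x_j)^2}.$$
Its two sides are periodic, have the same poles, and vanish at $\pm i\infty$.

Put $D=N^\eta$, with $\eta$ small. A configuration is *regular* if $\sup|u_t|\le D$. In that case $|x_j-\bar x_j|\le D$, all gaps are at most $2D$, and an interval of length $r$ contains at most $C(D+r)$ points. Also
$$|m(z)+i\pi|\le CD/y,\qquad|m'(z)|\le CD/y^2.\tag{6}$$
The exponents $C$ in the bounds $D^C$ below do not depend on $\eta$, and we absorb factors of $\log N$ into them. By (2) we may condition on starting points with $\sup|u_0|\le\sqrt D$.

**Lemma 1.** *If $\sup|u_0|\le\sqrt D$, the configuration is regular for all $t\le N\log N$, except on an event whose probability is smaller than any power of $N$.*

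*Proof.* Let $\dot z_t=2\alpha m_t(z_t)$. Differentiating (5) gives
$$d\,m_t(z_t)=\sum_j\frac{a_j\sqrt{\kappa a_j}\,dB_j}{(z_t-x_j)^2}+(\kappa-2\alpha)\sum_j\frac{a_j^2\,dt}{(z_t-x_j)^3}.$$
The quadratic variation has rate at most $CS/y^2$ and the drift is at most $CS/y$, while $dy=-2\alpha yS\,dt$. So, until the height falls to $y$, the total quadratic variation is at most $C/y^2$ and the total drift is at most $C/y$.

Apply the exponential martingale bound at dyadic heights. Outside an event of the stated size,
$$|m_t(z_t)-m_0(z_0)|\le\sqrt D/{\rm Im}\,z_t\quad\text{while }{\rm Im}\,z_t\ge1/2,$$
for all $z_0$ in an $N^{-10}$-grid with ${\rm Im}\,z_0\le N^3$. Now
$$|m(z)-m(z^*)|\le|z-z^*|\sqrt{S(z)S(z^*)}.\tag{7}$$
It follows that the distance between two such paths is multiplied by at most $N^4$. Since $|m|+|m'|\le CN$ at these heights, the bound extends to all starting points, with $\sqrt D$ doubled and $1/2$ replaced by $1$. For $t\le N\log N$ these paths cover the region $1\le y\le N^2$. Hence $|U_t'|\le C\sqrt D/y$ there.

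At height $N^2$, $U_t$ is within $o(1)$ of the mean of $u_t$. This mean is $N^{-1}\sum_1^Na_j(x_j-\bar x_j)$, a Brownian motion of variance $\kappa\sigma t/N$. Therefore $|U_t|\le C\sqrt D\log N$ at height $1$.

Finally, $u_t$ increases with slope at most $1$. So $|u_t|\ge\sup|u_t|-21$, with constant sign if this bound is positive, on some interval of length $20$. Taking the Poisson average at the midpoint gives $\sup|u_t|\le C(1+\sup_x|U_t(x+i)|)\le D$. ∎

The next two lemmas use only the oscillation of $u_t$, which never exceeds $N$. They therefore also hold at all times if $D$ is replaced by $N$.

**Lemma 2.** *While the configuration is regular, every trajectory satisfies*
$$|Z_t-Z_s+2\pi i(t-s)|\le D^C\log(y_s/y_t)\qquad(s<t).$$
*Also $|f_t'(z)-1|\le CD/{\rm Im}\,z$ when ${\rm Im}\,z\ge CD$.*

*Proof.* Since $d\log(1/y)=2S\,dt$, the first claim follows from $|m+i\pi|\le D^CS$. For $y\ge CD$ this follows from (6), which also gives $S\ge1/y$. For $y\le CD$ we have $S\ge cD^{-2}$. The points with $|x_j-{\rm Re}\,Z|\le D$ contribute at most $(CDS)^{1/2}$ to $m$, and the others contribute $O(1)$ by summation by parts.

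For the second claim, integrate $d\log Z'=2m'\,dt$ using (6) and $\dot y\le-\pi$. ∎

*Points near the boundary.* Call a trajectory *$\varepsilon$-unsettled* if, at some time and for some $j$,
$$|{\rm Re}\,Z-x_j|\le y\le\varepsilon .$$
Otherwise call it *$\varepsilon$-settled*. For a settled trajectory, $n_t({\rm Re}\,Z_t)$ is constant once $y\le\varepsilon$.

**Lemma 3.** *There is $\lambda=\lambda(\kappa,\alpha)\in(0,1)$ with the following property. For $\varepsilon\le1$, a trajectory started at height $y_0$ becomes $\varepsilon$-unsettled before the first irregular time with probability at most $D^C\varepsilon^\lambda(1+y_0^{-\lambda})$.*

*Proof.* By waiting until the height is $1$, we may assume $y_0\le1$. Put $d_j={\rm Re}\,Z-x_j$ and $s_j=d_j/y$. For $0<\lambda\le q/2<1/2$, let
$$\psi(s)=(1+s^2)^{-q/2},\qquad g(s)=s\psi(s).$$
Take a smooth $\chi\ge0$, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. Define
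$$V=\sum_ja_j\Psi(d_j,y),\qquad\Psi(d,y)=y^{-\lambda}\psi(d/y)\chi(d).$$
We have $d\log y=-2y^{-2}\sum_ka_k(1+s_k^2)^{-1}dt$ and
$$ds_j=y^{-2}\Big[\sum_k\frac{2a_k(s_j+s_k)}{1+s_k^2}+\sum_{k\ne j}\frac{2\alpha a_k}{s_j-s_k}\Big]dt-y^{-1}\sqrt{\kappa a_j}\,dB_j .$$

Let $J=\{j:|d_j|\le2\}$. The terms in the drift of $V$ which involve only indices in $J$ add up to
$$y^{-2-\lambda}\Big[\sum_{j}a_j^2E_1(s_j)+\sum_{j<k}a_ja_kE_2(s_j,s_k)\Big].$$
Using $\psi'=-qg/(1+s^2)$, we find
$$E_1(s)=\frac{\psi(s)}{(1+s^2)^2}\Big[2\lambda(1+s^2)-\frac{\kappa q}2-q\Big(4-\frac{\kappa(1+q)}2\Big)s^2\Big],$$
$$\begin{aligned}(1+s^2)(1+r^2)E_2(s,r)={}&q(\alpha-2)(s+r)(g(s)+g(r))-q\alpha(2+s^2+r^2)\frac{g(s)-g(r)}{s-r}\\&+2\lambda\big[(1+s^2)\psi(s)+(1+r^2)\psi(r)\big].\end{aligned}$$

Put $b=\max(|s|,|r|)$. We claim that
$$(1-q)\psi(b)\le\frac{g(s)-g(r)}{s-r}\le(1+q)\psi(b).\tag{8}$$
The lower bound follows from $g'\ge(1-q)\psi$. For the upper bound, let $b'=\min(|s|,|r|)$. If $s$ and $r$ have the same sign, use $\psi(b')\ge\psi(b)$. Otherwise use $b'\psi(b')\le b'^{\,1-q}b^q\psi(b)\le(b'+qb)\psi(b)$.

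Apply (8) to $(s,r)$ and to $(s,-r)$. This gives
$$(1+s^2)(1+r^2)E_2\le(2+s^2+r^2)\psi(b)\big[2q(\alpha-2)_+(1+q)-q\alpha(1-q)+4\lambda\big].$$
Since $\alpha<4$, the bracket is negative if we choose first $q$ and then $\lambda$ small. We can also arrange that $E_1\le-c\psi(s)/(1+s^2)$. Put $\varrho=\min_j|Z-x_j|$. If $\varrho\le2$, the terms from $J$ therefore add up to at most $-c\,y^{q-\lambda}\varrho^{-2-q}$. In any case their sum is not positive.

There remain the terms with an index outside $J$. Only $O(D)$ indices have $|d_j|\le4$, and $|\partial_d\Psi|+|y\partial_y\Psi|\le Cy^{q-\lambda}(1+\varrho^{-1-q})$. We treat three kinds of terms.

* For $j\in J$, the points outside $J$ contribute $O(D)$ to $\dot Z$ and to $S$, by summation by parts.
* For $2<|d_j|<3$, the first two $d$-derivatives of $\Psi$ are $O(y^{q-\lambda})$, and $|m|\le CD(1+1/\varrho)$. The vertical motion contributes negatively, because $y\partial_y\Psi=\Psi\,(q-\lambda-qy^2/|Z-x_j|^2)\ge0$.
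* The repulsion between two points with $|d|\le4$, not both in $J$, gives a difference quotient of $\partial_d\Psi$. Either both points have $|d|\ge1$, where $\partial_d\Psi$ has Lipschitz constant $Cy^{q-\lambda}$, or they are at distance at least $1$. The points with $|d_k|>4$ exert a force $O(D)$ on each point with $|d_j|<3$.

The total of these terms is at most $CD^2y^{q-\lambda}(1+\varrho^{-1-q})$. By Young's inequality, the whole drift of $V$ is at most $D^Cy^{q-\lambda}$.

Since $S\ge cD^{-2}$, the process $V+D^{C'}y^{q-\lambda}$ is a nonnegative local supermartingale for a suitable $C'$. It starts below $D^{C}y_0^{-\lambda}$. It exceeds $c\varepsilon^{-\lambda}$ when the trajectory becomes unsettled. The maximal inequality completes the proof. ∎

**Lemma 4.** *Almost surely the curves tend to $i\infty$, and $H(Z_0)=\lim_{t\to\infty}n_t({\rm Re}\,Z_t)$ for every point $Z_0$ off the curves. With probability tending to one, $|{\rm Re}\,\gamma_j-\bar x_j|\le D^C$ below height $TN$, for all $j$. On that event $|h|\le D^C$ there.*

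*Proof.* Fix $y_*\ge1$. Let $\mathcal A_n$ be the area, in one period below height $4y_*$, of the set of points whose trajectories are $2^{-n}$-unsettled. Lemma 3 with $D=N$ gives $\mathbf E\mathcal A_n\le N^Cy_*2^{-n\lambda}$.

Consider the geodesic $\Gamma(y)=f_t(x_j(t)+iy)$, which runs from $\Gamma(0)=\gamma_j(t)$ to $i\infty$. Suppose that $2^{-n-2}\le y\le2^{-n-1}$ and ${\rm Im}\,\Gamma(y)\le2y_*$. The image under $f_t$ of the disc of radius $y/4$ about $x_j+iy$ consists of $2^{-n}$-unsettled points. By Koebe's theorem it contains a disc of radius $y|\Gamma'(y)|/16$ about $\Gamma(y)$, and this disc lies below height $4y_*$. Hence $y|\Gamma'(y)|\le C\sqrt{\mathcal A_n}$.

The series $\sum_n\sqrt{\mathcal A_n}$ converges almost surely. So there is a random $\varepsilon_0>0$ such that, for all $t$ and $j$, the part of $\Gamma([0,\varepsilon_0])$ below height $2y_*$ has length less than $1$. If $y_*=TN$, Markov's inequality lets us take $\varepsilon_0=N^{-C}$ with probability at least $1-1/N$.

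It follows that if $\Gamma$ meets $\{{\rm Im}\,z\le y_*\}$, then some point below height $y_*+1$ has a trajectory of height at least $\varepsilon_0$ at time $t$. By Lemma 2 with $D=N$, this is impossible for large $t$. So the curves tend to $i\infty$. Moreover, for large $t$ the curves $\gamma_j$ and $\gamma_j[0,t]\cup\Gamma$ agree below height $y_*$. A point $Z_0$ there lies to the right of the second curve exactly when ${\rm Re}\,Z_t>x_j(t)$. This proves the formula for $H$.

Now take $y_*=TN$ and $\varepsilon_0=N^{-C}$, and assume the event of Lemma 1. If ${\rm Im}\,\gamma_j(t)\le y_*$, then $\gamma_j(t)$ is within distance $1$ of $\Gamma(\varepsilon_0)$. Apply Lemma 2 to the trajectory of this point. It shows first that $t<N\log N$, and then that $|{\rm Re}\,\Gamma(\varepsilon_0)-x_j(t)|\le D^C$. ∎

Since $\eta$ is arbitrary, this proves the last two statements of the theorem.

*Separating the scales.* In microscopic units the test function is supported in a strip of width $W\ge cN^\delta$. Absorbing the Jacobian, it satisfies $|\varphi|\le C/(NW)$ and $|\nabla\varphi|\le C/(NW^2)$. Put $\hat\varphi(x,t)=2\pi\varphi(x+2\pi it)$. Integrals in $x$ are over one period. We use the scales
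$$K=D^\nu,\qquad\varepsilon=K^{-1},\qquad L=K^{10},\qquad\Lambda=K^{25},\qquad M=K^{130}.$$
Choose $\nu$ so large that every bound $D^CK^{-\lambda}$ below tends to zero. Then take $\eta=\delta/(200\nu)$, so that $W\ge cK^{200}$. We call a quantity *negligible* if it tends to zero in probability.

The map $(x,t)\mapsto f_t(x+iK)$ is a bijection onto $\{{\rm Im}\,z>K\}$. By (6) and Lemma 2, for $t\le CN$ its Jacobian is
$$-2|f_t'|^2\,{\rm Im}\,m_t=2\pi(1+O(D/K)).$$
The function $F_t(z)=f_t(z)-z-2\pi it$ is $O(D^C)$ at height $K$. Since $|h|\le D^C$, we obtain, up to a negligible error,
$$\langle h,\varphi\rangle=\iint h(f_t(x+iK))\,\hat\varphi\,dx\,dt=\iint\big[u_t(x)+{\rm Re}\,F_t(x+iK)-R(x,t)\big]\hat\varphi\,dx\,dt .\tag{9}$$
Here $R(x,t)=H(f_t(x+iK))-n_t(x)$, and $|R|\le D^C$. By Lemma 4, $R$ is the net weight of the driving points over which the trajectory from $x+iK$ passes after time $t$.

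**Lemma 5.** *Up to a negligible error, $\iint R\,\hat\varphi$ is a deterministic number. This number is zero for equal rates.*

*Proof.* Start a trajectory at $x+iK$ at time $s$, and let $\tau$ be the time at which its height is $\varepsilon$. Put
$$R_0(x,s)=n_\tau({\rm Re}\,Z_\tau)-n_s(x).$$
Replace $R_0$ by $0$ if $\tau>s+K$ or if its modulus exceeds $D^{C_0}$. By Lemma 2 we can fix $C_0$ so that this never happens on the event of Lemma 1.

On that event the height falls below any power of $N$ before time $N\log N$. Use Lemma 3 up to that time, and its version with $D=N$ afterwards. The trajectory is then $\varepsilon$-unsettled with probability at most $D^C\varepsilon^\lambda+O(1/N)$. If it is settled, $R=R_0$. So we may replace $R$ by $R_0$.

*Comparison with a fresh system.* Cut time into blocks of length $M$. At the beginning of each block, start a copy $\tilde x$ from the points $\bar x_j+\omega$. Here $\omega$ is uniform in $[0,1)$ and is chosen independently for each block. Drive the copy by the same Brownian motions as $x$. By Lemma 1 we may assume that all the copies are regular.

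The difference $v=x-\tilde x$ satisfies $|v_j|\le2D$ and
$$\frac d{dt}\sum_{j=1}^Na_jv_j^2=-2\alpha\sum_{j=1}^N\sum_{k\ne j}\frac{a_ja_k(v_j-v_k)^2}{(x_j-x_k)(\tilde x_j-\tilde x_k)} .$$
Keep only the nearest neighbours. The integral of $\sum_j(v_{j+1}-v_j)^2$ over the block is then at most $CND^4$. So the average of $|v_{j+1}-v_j|$ over $j$ and over the block is at most $CD^2M^{-1/2}$.

Tile the block by boxes $[x_0,x_0+K]\times[s_0,s_0+K]$. Omit those within time $2K$ of its end, and any remainder of the period. The omitted fraction is $O(K/M)$. For each box put
$$\mu(t)={\rm Re}\,(U_t-\tilde U_t)(x_0+i\Lambda),\qquad c=\mu(s_0),\qquad\Delta(t)=\max_{|\bar x_j-x_0|\le L}|v_j(t)-c| .$$
Note that $|c|\le2D$.

By the Poisson formula, $\mu$ is a combination of the $v_j$ with positive weights of total $1+O(D/\Lambda)$. The indices with $|\bar x_j-x_0|>\Lambda^2$ carry weight $O(1/\Lambda)$. Hence
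$$\Delta(t)\le|\mu(t)-\mu(s_0)|+C\sum_{|\bar x_j-x_0|\le2\Lambda^2}|v_{j+1}-v_j|+CD^2/\Lambda .$$
By (5) and (6), $\mu$ has drift $O(D/\Lambda)$, and its quadratic variation has rate $O(1/\Lambda)$. Average over the boxes and over $t\in[s_0,s_0+2K]$. On the regular event, the expected average of $\Delta$ is at most
$$C\big[(K/\Lambda)^{1/2}+DK/\Lambda+\Lambda^2D^2M^{-1/2}+D^2/\Lambda\big]\le CK^{-12}.$$
Call a box *good* if $\int_{s_0}^{s_0+2K}\Delta\,dt\le1/L$. By Markov's inequality, the expected fraction of boxes which are not good is $O(1/K)$.

*Stability in a good box.* Let $(x,s)$ lie in a good box. At time $s$, start $Z$ from $x+iK$ under the original system, and $\tilde Z$ from $x-c+iK$ under the copy. Put $e=Z-\tilde Z-c$.

As long as $y\ge\varepsilon/4$ and $|e|\le y/2$, we have by (7)
$$|\dot e|\le4S|e|+CDK^2\Delta(t)+CD/L .$$
The last two terms come from the indices with $|\bar x_j-x_0|\le L$ and from the remaining indices respectively. The descent to height $\varepsilon/4$ takes less than time $K$, and during it $\int2S\,dt=\log(4K^2)$. Gronwall's inequality gives $|e|\le CK^7/L=CK^{-3}$ throughout.

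Since $|\dot y|\le CD/y$ for $y\le1$, the trajectory $Z$ spends time at least $K^{-3}$ between the heights $\varepsilon/2$ and $\varepsilon/4$. At one of these times $\Delta\le K^{-7}$. Suppose that both trajectories are settled. At that time ${\rm Re}\,Z$ is at distance at least $\varepsilon/4$ from every $x_j$. So the two trajectories lie in gaps with the same label, and they have done so since reaching height $\varepsilon$. Therefore
$$R_0(x,s)-\tilde R_0(x-c,s)=\tilde n_s(x-c)-n_s(x).$$
The modulus of the right side has integral at most $CK/L$ over the box.

Removing the shift $c$ changes the average of $\tilde R_0$ over the box by at most $D^C/K$. The points $x$ for which $\tilde Z$ is unsettled have measure at most that of the unsettled starting points in $[x_0-2D,x_0+K+2D]$, so the earlier probability bound applies to them. Finally, $\hat\varphi$ varies by at most $CK/(NW^2)$ in a box. We may thus replace $R_0$ by $\tilde R_0$ in $\iint R_0\hat\varphi$.

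*Independence.* The integral of $\tilde R_0\hat\varphi$ over the retained boxes of one block depends only on $\omega$ and on the Brownian increments in that block. These integrals are therefore independent. There are $O(W/M)$ of them, each bounded by $D^CM/W$. Their sum has variance at most $D^CM/W$, which tends to zero.

For equal rates, the law of the unlabelled copy is invariant under reflection in any point $x$. This reflection changes the sign of $\tilde R_0(x,s)$, so the mean is zero. ∎

*The linear terms.* Substitute $m=i\pi(U'-1)$ in (5) and use (6). For heights $y\ge K/2$ we get
$$dU=2\pi i\alpha\,U'dt+\frac{i\sqrt\kappa}{\pi}\sum_j\frac{a_j^{3/2}dB_j}{z-x_j}+\mathcal J(z)\,dt+O(D^2/y^2)\,dt ,$$
where
$$\mathcal J(z)=\frac i\pi\Big(\frac\kappa2-\alpha\Big)\sum_j\frac{a_j^2}{(z-\bar x_j)^2}.$$
The function $\mathcal J$ is deterministic. For equal rates it is exponentially small in $y$.

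In microscopic units $\sqrt{a_j}\,dB_j$ is the integral of the white noise over the interval $[c_{j-1},c_j]$. Replace $x_j$ in the noise term by the variable of integration. The error is a martingale whose quadratic variation has rate $O(D^2/y^3)$. Now integrate along the lines $s\mapsto z+2\pi i\alpha(t-s)$. On the regular event,
$$U_t(z)=\mathcal U_t(z)+\mathcal B_t(z)+O_{L^2}(D^2/y).$$
Here $\mathcal B$ is the deterministic response to $\mathcal J$, which we may drop for equal rates. The function $\mathcal U$ solves
$$d\,\mathcal U=2\pi i\alpha\,\mathcal U'dt+\frac{i\sqrt\kappa}\pi\int\frac{a(x)\,\xi(dx,dt)}{z-x},\qquad\mathcal U_0=U_0 .$$
By Cauchy's formula, the corresponding error in $U'$ is $O_{L^2}(D^2/y^2)$ for $y\ge K$.

Loewner's equation $\partial_tf=-2mf'$ reads $\partial_tF=2\pi i(F'-U'-U'F')$. The last term is $O(D^2/y^2)$, by (6) and Lemma 2. Hence
$$F_t(z)=-2\pi i\int_0^tU_s'(z+2\pi i(t-s))\,ds+O(D^2/y).$$

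Return to the variables $\theta$ and $\ell=4\pi^2t/N$. The operator $2\pi i\,\partial_z\,dt$ becomes $-|\partial|\,d\ell$, and the real part of $i/(\pi(z-x))$ is the Poisson kernel. Write $P$ for Poisson smoothing in $\theta$ at the microscopic height $K$. Comparing with (3), we have shown that at height $K$
$${\rm Re}\,U=PX,\qquad{\rm Re}\,(U+F)=PY,$$
up to deterministic terms and errors $O_{L^2}(D^2/K)$.

It remains to remove the smoothing. We have $\|\varphi-P\varphi\|_{L^1}\le C(K/W)\log N$. Since $|u_t|\le D$, we may replace $u_t$ in (9) by $Pu_t={\rm Re}\,U_t(\cdot+iK)$.

The parts of $X$ and $Y$ due to the initial data are bounded by $CD$, because the kernel of $|\partial|e^{-r|\partial|}$ has $L^1$ norm at most $C/r$. So the smoothing may be removed from them too.

For the parts due to the noise, the response of the mode $k\ne0$ has $L^1$ norm $O(1/|k|)$ in $\ell$. The operator $1-P$ multiplies that mode by at most $2\pi|k|K/N$. The variance of the error is therefore at most $C(K/N)^2\|\varphi\|_{L^2}^2\le CK^2/(N^2w)$, which tends to zero.

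Together with (9) and Lemma 5, this proves the statement about $h$. The statement about $h^{\rm D}$ follows from $\langle h^{\rm D},\varphi\rangle=\iint u_t\hat\varphi$. The theorem is proved. ∎

## Comparison with conformal field theory

We first prove the corollary. Let $X_k=\int Xe^{ik\theta}d\theta$ for $k\ge1$, and define $Y_k$ similarly. By (3),
$$dX_k=-\alpha kX_k\,d\ell+dW_k,\qquad\mathbf E|W_k(\ell)|^2=\frac{\kappa\ell}{2\pi}\int a(\theta)^2d\theta=\kappa\sigma\ell .$$
The random part of $Y_k(\ell)$ is $\int_0^\ell Q_k(\ell-s)\,dW_k(s)$, where
$$Q_k(s)=e^{-\alpha ks}+k\int_0^se^{-k(s-r)-\alpha kr}dr .$$
The squared modulus of the Fourier transform of $Q_k$ is
$$\Sigma(k,\omega)=\frac{\omega^2+4k^2}{(\omega^2+k^2)(\omega^2+\alpha^2k^2)} .\tag{10}$$

By the theorem, the Gaussian approximation to $p_k(\ell)$ has mean square $\kappa\sigma k^2\int_0^\ell Q_k^2$. By Plancherel's formula, this increases to
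$$\kappa\sigma k^2\int\Sigma\,\frac{d\omega}{2\pi}=\kappa\sigma k\,\frac{\alpha+4}{2\alpha(\alpha+1)}=\frac{2k}{\beta_{\rm eff}} .$$
For $X$ the corresponding limit is $\kappa\sigma k/(2\alpha)=2k\sigma/\beta$. This proves (i).

In (ii), $h(\cdot,0)$ tends weakly to zero, and $a(\theta)\xi$ converges in law to $\sqrt\sigma\,\xi$. The limit is therefore the field $Y$ of (3) with this noise and zero initial data.

Place a smooth test function $\varphi$ of integral zero at an interior point of the cylinder, and shrink it by a factor $r$, preserving its $L^1$ norm. As $r\to0$, each fixed mode makes a vanishing contribution to the variance. The effect of the boundary on the mode $k$ is exponentially small in $k$. The sum over modes becomes an integral, and the variance tends to a constant multiple of
$$\iint|\mathcal F\varphi(k,\omega)|^2\,\Sigma(k,\omega)\,dk\,d\omega ,$$
where $\mathcal F$ is the planar Fourier transform.

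The automorphisms of the disc which fix the point rotate $\varphi$, to leading order in $r$. So conformal invariance requires $\Sigma$ to be isotropic. But $\Sigma(0,\omega)=1/\omega^2$ and $\Sigma(k,0)=4/(\alpha^2k^2)$, which forces $\alpha=2$.

Conversely, (3) gives
$$\partial_\ell Y=-|\partial|Y+(2-\alpha)|\partial|X+\sqrt{\kappa/2\pi}\;a(\theta)\,\xi .\tag{11}$$
For $\alpha=2$ this is a closed equation for $Y$. Summing the modes of the limit gives the covariance
$$\frac{\kappa\sigma}{4\pi^2}\log\Big|\frac{1-z\bar z'}{z-z'}\Big|$$
between points $z,z'$ of the disc. This is conformally invariant, and (ii) is proved. ∎

Thus Cardy's process fails to be conformally invariant already at the leading order in $N$. Equation (10) shows that its spectral density is four times as large in the angular direction as in the radial one. Changing the pattern of the rates only multiplies the limiting field by $\sqrt\sigma$.

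Equation (11) also shows what survives of the transfer matrix conjecture of [2]. Take equal rates. For $\alpha=2$, (11) is the equation for $X$ with $\alpha=1$. Run the corrected process and Cardy's Dyson process from the same points and with the same Brownian motions. By the theorem, the height function of the *curves* of the first and that of the *driving points* of the second then differ by $o(1)$ in probability, against every test function that we allow.

In particular, start the corrected process from the ensemble with exponent $2/\kappa$ which conformal field theory gives for the end points [2, 4]. The limiting mean square of $p_k(\ell)$ is then $\frac12\kappa k(1+e^{-2k\ell})$. At the level of these Gaussian fluctuations, all three of Cardy's parameters occur in one system. The value $2/\kappa$ describes the boundary, $4/\kappa$ describes circles deep in the disc, and $8/\kappa$ describes the driving points at late times.

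We have not treated $\kappa>4$, nor the statistics on the scale of a single spacing. The restriction $\alpha<4$ is used only in Lemma 3, and we do not know whether (4) remains true without it.
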